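# A note on the sharp worst-case complexity of trust-region Newton methods for making the gradient of a convex function small

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nonlinear Stepsize Control (NSC) algorithms are known to find a gradient of norm at most $\epsilon$ in $\mathcal O(\epsilon^{-1})$ iterations on smooth convex problems. We determine how far this bound can be improved for the trust-region members of the family, with exact Hessians and exactly solved subproblems. The objective is convex, with a bounded level set and a bounded, $\nu$-Hölder continuous Hessian. For the classical trust-region method the worst case is of exact order $\epsilon^{-2/(2+\nu)}$, and it is attained in dimension 11. Thus $\epsilon^{-1}$ is sharp for $\nu=0$. For Lipschitz Hessians the sharp order is $\epsilon^{-2/3}$, which is worse than the $\mathcal O(\epsilon^{-1/2})$ of cubic regularization. We also treat the radii $\delta_k\|\nabla f(x_k)\|^\beta$, $\beta\in(0,1]$, where $\delta_k$ grows by a fixed factor after very successful iterations, possibly up to a cap. Here our bounds match up to logarithmic factors. For Lipschitz Hessians the exponent is $\max\{(2-\beta)/3,\beta\}$ with a cap and $2/3$ without one.

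**KEYWORDS** nonlinear stepsize control, trust-region methods, worst-case complexity, lower bounds, convex optimization

**AMS CLASSIFICATION** 90C25, 90C60, 65K05, 49M15

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex, has a bounded initial level set, and has a bounded Hessian that is Hölder continuous with exponent $\nu\in[0,1]$. Our subject is the worst-case complexity (WCC) of trust-region Newton methods, measured by the number of iterations needed to reach $\|\nabla f(x_k)\|\le\epsilon$.

These methods belong to the Nonlinear Stepsize Control (NSC) framework of Toint [13]. For convex functions with Lipschitz gradient, Grapiglia et al. [8] bounded the WCC of NSC by $\mathcal O(\epsilon^{-1})$ for the function gap and by $\mathcal O(\epsilon^{-2})$ for the gradient norm. Garmanjani [5] reduced the second bound to $\mathcal O(\epsilon^{-1})$ by splitting the run into two parts, as Nesterov [11] did for gradient methods.

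Better bounds are available when the Hessian is regular and is used in the model. Grapiglia and Nesterov [7] obtained $\mathcal O(\epsilon^{-1/(1+\nu)})$ for the gradient norm with non-accelerated regularized Newton methods. For the function gap, Jiang et al. [9] proved $\mathcal O(\epsilon^{-1/2})$ for a regularized trust-region method when $\nu=1$. Recently, Sirotenko [12] proved $\mathcal O(\epsilon^{-1/(1+\nu)})$ for the classical trust-region method itself, again for the function gap. In that measure, the guarantees for trust regions and regularization therefore agree.

On nonconvex problems they do not. Cartis et al. [2, 3] and Jiang et al. [10] constructed functions on which Newton's method takes of order $\epsilon^{-2}$ steps. To our knowledge, it was not known whether a separation persists under convexity, or what the right exponent for the gradient norm is.

We settle these questions for exact trust-region steps with radius $\delta_k\|\nabla f(x_k)\|^\beta$, where $\beta\in[0,1]$ and $\delta_k\le\delta_{\max}\le\infty$ (Algorithm 2.1). Define

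$$\theta=\begin{cases}\dfrac{2}{2+\nu} & \text{if } \delta_{\max}=\infty \text{ or } \beta\le1-\nu,\\[2mm] \dfrac{1+\nu-\beta}{\nu(2+\nu)} & \text{if } \delta_{\max}<\infty \text{ and } 1-\nu<\beta<\dfrac1{1+\nu},\\[2mm] \beta & \text{if } \delta_{\max}<\infty \text{ and } \beta\ge\dfrac1{1+\nu}.\end{cases} \tag{2}$$

Our main result is a lower bound of order $\epsilon^{-\theta}$ for this algorithm. As in [3], the hard function depends on $\epsilon$. Its dimension, its smoothness constants and the bound on its level set do not. We also prove an upper bound of the same order, with an extra factor $\log^3(1/\epsilon)$ when $\beta>0$. The upper bound for $\beta=0$ is a direct combination of the ideas of [5] and [12]. For $\beta>0$ we need an additional inequality on the decrease produced by long steps.

The main example is a sum of two convex functions of separate variables. On the first, Newton's method advances slowly along the edges of a polytope. On the second, it cycles between two points where the gradient has norm larger than $\epsilon$. The progress on the first function is just enough for every step to have acceptance ratio one.

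Section 2 states the algorithm and its basic properties. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 contains concluding remarks.

**Notation.** Norms are Euclidean or induced by the Euclidean norm, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\epsilon$ or on the iteration. We write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $D_k=f(x_k)-f(x_*)$, where $x_*$ solves (1). Throughout, $\epsilon\in(0,1/2)$.

## 2. The trust-region framework and some preliminary results

We fix $\nu\in[0,1]$ and work under two assumptions, with positive constants $L$, $M$ and $R$.

**Assumption 2.1.** *The function $f$ is convex and twice continuously differentiable, and for all $x,y$,*
$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu.$$

**Assumption 2.2.** *The function $f$ has a minimizer $x_*$, and $\|x-x_*\|\le R$ whenever $f(x)\le f(x_0)$.*

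For $\nu=0$, Assumption 2.1 asks only for a convex $C^2$ function with Lipschitz gradient.

**Algorithm 2.1** (Trust-region Newton method with nonlinear radius [4, 13]).

**Step 0** Choose $x_0$, $\beta\in[0,1]$, $\delta_0>0$, $\delta_{\max}\in[\delta_0,\infty]$, $0<\gamma_1\le\gamma_2<1<\gamma_3$ and $0<\eta_1\le\eta_2<1$. Set $k=0$.

**Step 1** Stop if $g_k=0$. Otherwise set $\Delta_k=\delta_k\|g_k\|^\beta$ and let $s_k$ minimize
$$m_k(s)=f(x_k)+g_k^\top s+\tfrac12s^\top H_ks\quad\text{subject to}\quad\|s\|\le\Delta_k.$$

**Step 2** Set $p_k=m_k(0)-m_k(s_k)$ and $\rho_k=(f(x_k)-f(x_k+s_k))/p_k$. Let $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 3** Choose
$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_1\delta_k,\delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ \{\min\{\gamma_3\delta_k,\delta_{\max}\}\}&\text{if }\rho_k\ge\eta_2.\end{cases}$$
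Increase $k$ by one and return to Step 1.

**Remark 1.** In [5, 13] the radius is written $\delta_k^\alpha\|g_k\|^\beta$. Renaming $\delta_k^\alpha$ and $\gamma_i^\alpha$ removes $\alpha$. The classical method is the case $\beta=0$.

Let $k_\epsilon$ be the first index with $\|g_k\|\le\epsilon$. Let $\mathcal S$ be the set of *successful* iterations ($\rho_k\ge\eta_1$) with $k<k_\epsilon$. Since $f(x_k)$ is nonincreasing, the assumptions give

$$\frac{\|g_k\|^2}{2L}\le D_k\le R\|g_k\|\le LR^2. \tag{3}$$

The optimality conditions of the subproblem provide $\lambda_k\ge0$ with $(H_k+\lambda_kI)s_k=-g_k$ and $\lambda_k(\Delta_k-\|s_k\|)=0$. Hence $p_k=\frac12s_k^\top H_ks_k+\lambda_k\|s_k\|^2$. As $H_k\succeq0$, it follows that

$$\|g_k+H_ks_k\|\le\min\{\|g_k\|,\,p_k/\Delta_k\},\qquad -g_k^\top s_k\le2p_k. \tag{4}$$

Put $t_k=D_k^{1/(1+\nu)}$. In the next lemma, the comparison of the model decrease with the function gap is the mechanism of [12]. The remaining parts are classical [4].

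**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold. There is a constant $\kappa>0$ such that, at every iteration,*

(a) $p_k\ge\frac12\|g_k\|\min\{\|g_k\|/L,\Delta_k\}$;

(b) $p_k\ge\frac{D_k}{2R}\min\{\kappa t_k,\Delta_k\}$;

(c) $\rho_k\ge\eta_2$ *whenever* $\Delta_k\le\kappa\max\{t_k,\|g_k\|\}$.

*Proof.* Part (a) follows by minimizing $m_k$ along $-g_k$. Choose $\kappa$ so that
$$\kappa(LR^2)^{1/(1+\nu)}\le R,\qquad 2MR\kappa^{1+\nu}\le1-\eta_2,\qquad \kappa L\le1-\eta_2.$$
Let $t=\min\{\kappa t_k,\Delta_k\}\le R$ and $s=(t/R)(x_*-x_k)$. Then $\|s\|\le t$, and convexity gives $f(x_k+s)\le f(x_k)-tD_k/R$. For every $s'$ with $\|s'\|\le t$,

$$|f(x_k+s')-m_k(s')|\le Mt^{2+\nu}\le(1-\eta_2)\frac{tD_k}{2R}. \tag{5}$$

Taking $s'=s$ proves (b).

If $\Delta_k\le\kappa t_k$, then (5) applies to $s_k$, and (b) yields $|1-\rho_k|\le1-\eta_2$. If $\Delta_k\le\kappa\|g_k\|$, the model error is at most $L\Delta_k^2/2$, while $p_k\ge\|g_k\|\Delta_k/2$ by (a). The same conclusion follows. □

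As usual, it is enough to count successful iterations.

**Lemma 2.2.** *Let Assumptions 2.1 and 2.2 hold. Then $\delta_k\ge c\epsilon$ for all $k\le k_\epsilon$, and $k_\epsilon\le C(|\mathcal S|+\log(1/\epsilon))$.*

*Proof.* By Lemma 2.1(c), $\delta_k$ can decrease at an iteration $k<k_\epsilon$ only if $\delta_k>\kappa\|g_k\|^{1-\beta}\ge\kappa\epsilon$. Hence $\delta_k\ge\min\{\delta_0,\gamma_1\kappa\epsilon\}$ for $k\le k_\epsilon$. If $\mathcal S$ is finite, we also have $\delta_k\le\delta_0\gamma_3^{|\mathcal S|}\gamma_2^{k-|\mathcal S|}$ for these $k$. Taking logarithms finishes the proof. □

## 3. Upper bounds on the WCC for convex functions

The following inequality says that, for a convex function, a large error in the linearized gradient forces a large error in the linearized function. Its proof applies Glaeser's argument for nonnegative functions [6] to second differences of $f$.

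**Lemma 3.1.** *Let Assumption 2.1 hold with $\nu>0$. Let $x,s$ be such that*
$$E=\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|>0.$$
*Set $\Gamma=(2M\|s\|^{1+\nu}/E)^{1/\nu}$ and $m=\lceil\log_2\Gamma\rceil$. Then*
$$f(x+s)-f(x)-\nabla f(x)^\top s\ \ge\ \frac{E}{8m}\left(\frac{E}{2M\|s\|}\right)^{1/\nu}.$$

*Proof.* For $t\in(0,1]$, define
$$G(t)=\frac{\nabla f(x+ts)-\nabla f(x)}{t},\qquad \Phi(t)=\frac{f(x+ts)-f(x)}{t}-\nabla f(x)^\top s\ \ge0.$$
We have $\|G(t)-\nabla^2f(x)s\|\le Mt^\nu\|s\|^{1+\nu}$. Taking $t=1$ shows that $\Gamma\ge2$. Taking $t=2^{-m}$ shows that

$$\|G(1)-G(2^{-m})\|\ge E/2. \tag{6}$$

Fix $t$ and a unit vector $v$. By convexity,
$$J(y)=f(x+yv)-2f(x+\tfrac t2s+yv)+f(x+ts+yv)\ge0\qquad\text{for all }y\in\mathbb R.$$
Since $|J''|\le2M(t\|s\|)^\nu$, the quadratic $J(0)+J'(0)y+M(t\|s\|)^\nu y^2$ is nonnegative as well. Thus $J'(0)^2\le4M(t\|s\|)^\nu J(0)$.

Now $J'(0)=t\,v^\top(G(t)-G(t/2))$ and $J(0)=t(\Phi(t)-\Phi(t/2))$. Maximizing over $v$, we obtain, for $t\ge1/\Gamma$,
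$$\|G(t)-G(t/2)\|^2\le4M\|s\|^\nu t^{\nu-1}\big(\Phi(t)-\Phi(t/2)\big)\le\frac{2E\Gamma}{\|s\|}\big(\Phi(t)-\Phi(t/2)\big).$$
Sum this over $t=1,\frac12,\dots,2^{-(m-1)}$. By (6) and the Cauchy–Schwarz inequality, $E^2/4\le2mE\Gamma\,\Phi(1)/\|s\|$. This is the claim, because $\|s\|/\Gamma=(E/(2M\|s\|))^{1/\nu}$. □

Define

$$\mu=\begin{cases}2&\text{if }\delta_{\max}=\infty\text{ or }\beta\le1-\nu,\\ 1+(1-\beta)/\nu&\text{otherwise.}\end{cases} \tag{7}$$

In the first two cases of (2) we have $\theta=\mu/(2+\nu)$. In all cases,

$$\theta\ge\frac{\mu}{2+\nu},\qquad\theta\ge\frac1{1+\nu},\qquad\text{and}\qquad\theta\ge\beta\ \text{ if }\delta_{\max}<\infty. \tag{8}$$

We also fix $\xi=\gamma_3^{1/3}>1$.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold. If $k\in\mathcal S$ and $\|g_{k+1}\|\ge\|g_k\|/\xi$, then*
$$p_k\ge c\min\{\epsilon\Delta_k,\ \epsilon^\mu/\log(1/\epsilon)\}.$$

*Proof.* For $\mu=2$ this follows from Lemma 2.1(a). Otherwise $\nu>0$ and $\delta_{\max}<\infty$. If $\|g_k+H_ks_k\|\ge\|g_k\|/(2\xi)$, then (4) gives $p_k\ge c\epsilon\Delta_k$.

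In the remaining case, Lemma 3.1 applies to $x_k,s_k$ with $E\ge\|g_k\|/(2\xi)$. Its left-hand side is at most $-g_k^\top s_k\le2p_k$. Moreover $\|s_k\|\le\delta_{\max}\|g_k\|^\beta\le C$, so $m\le C\log(1/\epsilon)$. Hence $p_k\ge c\|g_k\|^{1+(1-\beta)/\nu}/\log(1/\epsilon)$. □

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold. Then Algorithm 2.1 satisfies*
$$k_\epsilon\le C\epsilon^{-2/(2+\nu)}\quad\text{if }\beta=0,\qquad k_\epsilon\le C\epsilon^{-\theta}\log^3(1/\epsilon)\quad\text{if }\beta>0,$$
*where $C$ depends only on $L,M,R,\nu$ and the parameters of the algorithm.*

*Proof.* By Lemma 2.2, it suffices to bound $|\mathcal S|$.

**a) The case $\beta=0$.** The sequence $t_k$ is bounded and nonincreasing, so Lemma 2.1(c) and induction give $\Delta_k\ge ct_k$. Lemma 2.2 gives $\Delta_k\ge c\epsilon$. By Lemma 2.1(a) and (b),
$$D_k-D_{k+1}\ge c\max\{D_k^{(2+\nu)/(1+\nu)},\ \epsilon^2\}\qquad(k\in\mathcal S).$$
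Thus, for any $D>0$, at most $CD^{-1/(1+\nu)}$ indices of $\mathcal S$ have $D_k\in(D,2D]$.

Let $\bar D=\epsilon^{2(1+\nu)/(2+\nu)}$. Summing over $D=2^i\bar D$, $i\ge0$, we find at most $C\epsilon^{-2/(2+\nu)}$ indices with $D_k>\bar D$. The other indices number at most $C\bar D/\epsilon^2=C\epsilon^{-2/(2+\nu)}$.

**b) The case $\beta>0$.** Put $h=\epsilon^\theta$ and $T_k=\kappa_0\min\{t_k,h\}$, where $\kappa_0>0$ satisfies
$$\gamma_3\kappa_0\le\min\{\gamma_1\kappa,\delta_{\max}\},\qquad1+MR\kappa_0^{1+\nu}\le\xi.$$
Call $k\in\mathcal S$ *productive* if $\Delta_k\ge T_k$ and $\|g_{k+1}\|\ge\|g_k\|/\xi$. We claim that such an iteration satisfies

$$p_k\ge chD_k/\log(1/\epsilon). \tag{9}$$

If $t_k\ge h$, this follows from Lemma 2.1(b). If $t_k<h$, then (8) gives
$$\epsilon\Delta_k\ge\kappa_0h^{1+\nu}t_k\ge\kappa_0hD_k,\qquad\epsilon^\mu\ge h^{2+\nu}\ge hD_k,$$
and (9) follows from Lemma 3.2. By (3), $\epsilon^2/(2L)\le D_k\le LR^2$ for $k<k_\epsilon$. So there are at most $Ch^{-1}\log^2(1/\epsilon)$ productive iterations.

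To count the others, consider
$$V_k=\max\big\{\|g_k\|^2,\ \gamma_3T_k\|g_k\|^{2-\beta}/\delta_k\big\}=\|g_k\|^2\max\{1,\gamma_3T_k/\Delta_k\}.$$
For $k<k_\epsilon$, Lemma 2.2 and (3) give $\epsilon^2\le V_k\le C/\epsilon$. Let $Z_k$ be the first expression for $V_k$ with $\delta_k$ replaced by $\delta_{k+1}$, and let $q=\|g_{k+1}\|/\|g_k\|$. Since $T_{k+1}\le T_k$,
$$V_{k+1}\le\max\{q^2,q^{2-\beta}\}Z_k.$$

We always have $Z_k\le V_k$. This is clear if $\delta_{k+1}\ge\delta_k$. Otherwise Lemma 2.1(c) gives $\delta_{k+1}\|g_k\|^\beta\ge\gamma_1\kappa t_k\ge\gamma_3T_k$, so $Z_k=\|g_k\|^2$. An iteration $k<k_\epsilon$ that is not productive falls into one of three cases.

- It is unsuccessful. Then $q=1$ and $V_{k+1}\le V_k$.
- It has $q<1/\xi$. Then $V_{k+1}\le V_k/\xi$.
- It has $\Delta_k<T_k$. Then $\rho_k\ge\eta_2$. If $\delta_{\max}<\infty$, (8) gives $\delta_k\le\kappa_0\epsilon^{\theta-\beta}\le\delta_{\max}/\gamma_3$. With or without a cap, we therefore have $\delta_{k+1}=\gamma_3\delta_k$ and $Z_k=V_k/\gamma_3$. By (3) and (4),
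$$\|g_{k+1}\|\le\|g_k\|+M\kappa_0^{1+\nu}D_k\le\xi\|g_k\|.$$
Hence $V_{k+1}\le\xi^2V_k/\gamma_3=V_k/\xi$.

Any stretch of consecutive nonproductive iterations before $k_\epsilon$ thus contains at most $C\log(1/\epsilon)$ successful ones. This gives $|\mathcal S|\le Ch^{-1}\log^3(1/\epsilon)$. □

## 4. Lower bounds on the WCC for convex functions

We say that $u\to u^+$ is a *Newton step of $F$ with predicted decrease $\omega$* if, with $s=u^+-u$,
$$\nabla^2F(u)\succ0,\qquad\nabla^2F(u)s=-\nabla F(u),\qquad\tfrac12s^\top\nabla^2F(u)s=\omega.$$
Such a step is the unique solution of every trust-region subproblem at $u$ whose radius is at least $\|s\|$.

The first two lemmas construct a polygonal path. Each of its edges lies in a supporting hyperplane that is well separated from the earlier vertices. The construction starts from a Cantor-type set in the spirit of Whitney's example [14].

**Lemma 4.1.** *There is an absolute constant $C$ with the following property. For every integer $B\ge1$, there are a $CB$-Lipschitz map $v:\mathbb R\to\mathbb R^8$ with $\|v(t)\|\le CB$, and affine functions $A_i$, $i\in\mathbb Z$, with $\|\nabla A_i\|\le C$, such that*
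$$A_i(v(t))\le0\ \text{ on }\mathbb R,\qquad A_i(v(t))=0\ \text{ on }[i,i+1],\qquad A_i(v(t))\le t-i\ \text{ on }[i-2B,i].$$

*Proof.* Let $m=4B+2$ and identify the eight octal digits with the vectors of $\{0,1\}^3$. For $0\le i<m$ with octal digits $e_0(i),e_1(i),\dots$, set
$$z_i=\sum_{l\ge0}8^{l/2}e_l(i),$$
where the digit zero corresponds to the zero vector. Then $\|z_i\|\le C\sqrt m$. If $l$ is the highest position at which $i$ and $j$ differ, then $|i-j|<8^{l+1}$ and
$$\|z_i-z_j\|^2\ge8^l\Big(1-\frac1{\sqrt8-1}\Big)^2\ge\frac{8^l}{5}\ge\frac{|i-j|}{40}.$$

Define points and affine functions on $\mathbb R^3\times\mathbb R$ by
$$P_i=(\sqrt m\,z_i,\|z_i\|^2),\qquad \hat A_i(y,\tau)=40\big(2z_i^\top y/\sqrt m-\tau-\|z_i\|^2\big).$$
Then $\|P_i\|\le Cm$, $\|\nabla\hat A_i\|\le C$ and $\hat A_i(P_j)=-40\|z_i-z_j\|^2$. Extend both families $m$-periodically to $\mathbb Z$. We have $\hat A_i(P_i)=0$ and $\hat A_i(P_j)\le0$ for all $i,j$. We also have $\hat A_i(P_j)\le-|i-j|$ when $|i-j|\le m/2=2B+1$.

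Set $v(j)=(P_j,P_{j-1})$ for even $j$ and $v(j)=(P_{j-1},P_j)$ for odd $j$, and interpolate linearly. Let $A_i$ be $\hat A_i$ applied to the first block if $i$ is even, and to the second block if $i$ is odd. Then $A_i(v(j))=\hat A_i(P_{j'})$, where $j'\in\{j-1,j\}$ has the parity of $i$. The three properties follow at integer $t$, and then for all $t$ by interpolation. □

In the next two lemmas, $C$ depends only on $d$ and $\sigma$.

**Lemma 4.2.** *Let $d,N\ge1$ be integers and $\sigma\in(0,1]$. There are points $u_0,\dots,u_{N+1}\in\mathbb R^{8d+1}$ and affine functions $a_0,\dots,a_N$ such that*
$$\|u_j\|\le C,\qquad\|u_{j+1}-u_j\|\le\sigma N^{-1+1/d},\qquad\|\nabla a_k\|\le CN,$$
*and*

$$a_k(u_j)\le-(j-k)_+,\quad\text{with equality for }j\in\{k,k+1\}. \tag{10}$$

*Proof.* Apply Lemma 4.1 with $B=\lceil N^{1/d}\rceil$. Define
$$u_j=\frac1N\big(j,\ v(j),\ Bv(j/B),\ \dots,\ B^{d-1}v(j/B^{d-1})\big).$$
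With $k_l=\lfloor k/B^l\rfloor$, define
$$a_k(\tau,w_0,\dots,w_{d-1})=k-N\tau+2\sum_{l=0}^{d-1}B^lA_{k_l}(Nw_l/B^l).$$
Then $\|u_j\|\le C$, $\|u_{j+1}-u_j\|\le CB/N$ and $\|\nabla a_k\|\le CN$. Scaling the space by a constant gives the stated bound on the steps and leaves the values
$$a_k(u_j)=k-j+2\sum_{l=0}^{d-1}B^lA_{k_l}(v(j/B^l))$$
unchanged.

Every term of the sum is nonpositive. All terms vanish for $j\in\{k,k+1\}$, because then $j/B^l\in[k_l,k_l+1]$. This proves (10) for $j\ge k$.

For $j<k$, let $l\ge0$ be the smallest integer with $k-j\le2B^{l+1}$. Since $k-j\le B^d$, we have $l\le d-1$. If $l=0$, then $B^lk_l-j=k-j$. If $l\ge1$, then $k-j>2B^l$, so $B^lk_l-j\ge k-j-B^l\ge(k-j)/2$. In both cases $j/B^l\in[k_l-2B,k_l]$, and the $l$-th term is at most $-(k-j)/2$. Hence $a_k(u_j)\le0$. □

We now make this path a Newton trajectory. We do so by smoothing a maximum of convex functions, a common device in oracle lower bounds (see, e.g., [1]).

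**Lemma 4.3.** *In the setting of Lemma 4.2, there is a convex $C^\infty$ function $F$ with $\|\nabla^iF\|\le CN^i$ everywhere for $i=1,2,3$, such that for $0\le k\le N$ we have $F(u_k)=-k$, and $u_k\to u_{k+1}$ is a Newton step of $F$ with predicted decrease $3/4$.*

*Proof.* Let $\varphi(0)=0$, and let $\varphi'(t)$ be the projection of $\frac32(1+t)$ onto $[\frac54,\frac74]$. Then $\varphi$ is convex and increasing. It equals $\frac32t+\frac34t^2$ for $|t|\le\frac16$, and $\varphi(t)\le\frac54t$ for $t\le0$.

Let $\Pi_k$ be the orthogonal projector onto $(u_{k+1}-u_k)^\perp$. For $0\le k\le N$, define the convex functions
$$\pi_k(u)=\kappa_1\Big(\sqrt{1+\|\Pi_k(u-u_k)\|^2}-1\Big),\qquad q_k=-k+\varphi\circ a_k+\pi_k.$$
Here $\kappa_1\in(0,1]$ is so small that $\pi_k(u_j)\le1/16$ for all $j,k$. By (10),

$$q_j(u_j)=-j,\qquad q_k(u_j)\le-j-\tfrac3{16}\quad(k\ne j). \tag{11}$$

Indeed, $q_k(u_j)\le-k-\frac54(j-k)+\frac1{16}$ for $j>k$, and $q_k(u_j)\le-k+\frac1{16}$ for $j<k$.

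Let $\Lambda=CN$ be a common Lipschitz constant of all $a_k$ and $q_k$. Let $\varrho$ be the standard radial mollifier supported in the ball of radius $1/(50\Lambda)$. The numbers $\bar q_k=(\varrho*q_k)(u_k)+k$ satisfy $|\bar q_k|\le1/50$. Set
$$F=\varrho*\max_{0\le k\le N}(q_k-\bar q_k).$$
The maximum is convex and $\Lambda$-Lipschitz. So $F$ is convex and smooth, and it satisfies the derivative bounds.

On the ball of radius $1/(25\Lambda)$ about $u_k$, each $q_j$ differs from $q_j(u_k)$ by at most $1/25$. Since $\frac3{16}>\frac2{25}+\frac2{50}$, (11) shows that the $k$-th function attains the maximum on this whole ball. Also $|a_k|\le\frac1{25}<\frac16$ there, so $\varphi\circ a_k$ is quadratic on the ball.

Thus $F=\varrho*q_k-\bar q_k$ near $u_k$. Because $\varrho$ is even and $\pi_k$ is even about $u_k$,
$$F(u_k)=-k,\qquad\nabla F(u_k)=\tfrac32\nabla a_k,\qquad\nabla^2F(u_k)=\tfrac32\nabla a_k\nabla a_k^\top+(\varrho*\nabla^2\pi_k)(u_k).$$
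The last matrix is positive semidefinite, and its kernel is spanned by $s=u_{k+1}-u_k$. By (10), $\nabla a_k^\top s=-1$. Therefore $\nabla^2F(u_k)\succ0$, $\nabla^2F(u_k)s=-\nabla F(u_k)$ and $s^\top\nabla^2F(u_k)s=3/2$. □

The second ingredient is a Newton cycle. As in the nonconvex chain of [10], which builds on the examples of Cartis, Gould and Toint, a mixed second derivative keeps one gradient component from being corrected. Here this must be done without losing convexity.

**Lemma 4.4.** *There are absolute constants $K_0$ and $C$ with the following property. Whenever $K_0\epsilon\le r\le\ell/2$, there is a convex $C^2$ function $Q(z,y)$ on $\mathbb R^2$ such that:*

(a) *$\|\nabla^2Q\|\le C$, the Hessian is $\nu$-Hölder with constant $C\epsilon/(\ell r^\nu)$, and $Q-y^2/2$ is $C\epsilon$-Lipschitz;*

(b) *the points $w_\pm=(\pm\ell,0)$ satisfy $Q(w_+)=Q(w_-)$ and $\|\nabla Q(w_\pm)\|\ge2\epsilon$;*

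(c) *$w_+\to w_-$ and $w_-\to w_+$ are Newton steps of $Q$ with the same predicted decrease $\omega\in(0,C\epsilon r]$.*

*Proof.* Fix a smooth function $\psi$ with compact support in $(-1,1)$ and $\psi(t)=t$ near $0$. Let $K\ge1$ bound $|\psi|$ and $|\psi'|$. Put $I_0=\int_{-1}^0|\psi''|\ge1$ and $K_0=8K^2$. Set
$$a=\frac\epsilon\ell,\qquad\tau=\frac{arI_0}{2\ell-3r/2},\qquad t=t(z)=\frac{|z|-\ell}{r}.$$
The hypothesis gives $aK\le1/2$ and $4K^2a^2\le\tau\le arI_0/\ell$.

Let $U$ be the even function with $U(0)=U'(0)=0$ and
$$U''(z)=a|\psi''(t)|+\tau\min\{1,(2-|t|)_+\}.$$
Then $U''(\ell)=\tau$ and $U'(\ell)=arI_0+\frac32\tau r=2\ell\tau$. Also $|U'|\le Car\le C\epsilon$ everywhere. Define
$$Q(z,y)=\tfrac12y^2+2\epsilon y+U(z)+ar^2\psi(t)\sin(y/r).$$
The last term vanishes near $z=0$, so $Q$ is $C^2$. Its second derivatives are
$$Q_{zz}=U''(z)+a\psi''(t)\sin\tfrac yr,\qquad Q_{zy}=a\,\mathrm{sign}(z)\,\psi'(t)\cos\tfrac yr,\qquad Q_{yy}=1-a\psi(t)\sin\tfrac yr.$$

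Everywhere, $Q_{zz}\ge0$ and $Q_{yy}\ge\frac12$. If $|t|>1$, then $Q_{zy}=0$. If $|t|\le1$, then $Q_{zz}\ge\tau$, and the determinant is at least $\tau/2-K^2a^2>0$. Hence $Q$ is convex.

The matrix $\nabla^2Q-\mathrm{diag}(0,1)$ is bounded by $Ca$ and is $(Ca/r)$-Lipschitz. It is therefore $\nu$-Hölder with constant $Car^{-\nu}$. The gradient of $Q-y^2/2$ is bounded by $C(\epsilon+ar)\le C\epsilon$. This proves (a).

Finally, $Q$ is even in $z$, and
$$\nabla Q(w_\pm)=\begin{pmatrix}\pm2\ell\tau\\2\epsilon\end{pmatrix},\qquad\nabla^2Q(w_\pm)=\begin{pmatrix}\tau&\pm a\\\pm a&1\end{pmatrix}\succ0.$$
The Newton step is thus $(\mp2\ell,0)$, and its predicted decrease is $\omega=2\ell^2\tau\le2I_0\epsilon r$. □

We now add the two functions.

**Lemma 4.5.** *Let $\sigma\in(0,1]$, $b\ge0$ and $\bar\mu\le2$ satisfy*

$$b<\bar\mu-1,\qquad b<\frac{\bar\mu}{2+\nu},\qquad\nu(\bar\mu-1)\le1-b. \tag{12}$$

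*Let $d$ be the smallest positive integer with $(1-1/d)\bar\mu/(2+\nu)\ge b$, and let $N=\lceil\epsilon^{-\bar\mu/(2+\nu)}\rceil$. For all sufficiently small $\epsilon$, there are a function $\hat f$ on $\mathbb R^{8d+3}$ and points $\hat x_0,\dots,\hat x_N$, of norm at most $C$ and with last coordinate $y=0$, such that:*

(a) *$\hat f$ satisfies Assumption 2.1 with constants independent of $\epsilon$;*

(b) *for $k<N$ we have $\|\nabla\hat f(\hat x_k)\|\ge2\epsilon$, and $\hat x_k\to\hat x_{k+1}$ is a Newton step of length at most $\sigma\epsilon^b$ whose actual and predicted decreases are equal;*

(c) *if $\bar\mu=2$, then $\hat f-y^2/2$ is $C\epsilon$-Lipschitz and $-K_1\epsilon\le\hat f(\hat x_k)\le\hat f(\hat x_0)=0$ for all $k$, where $K_1$ is an absolute constant.*

*Proof.* Take $Q$ and $\omega$ from Lemma 4.4 with
$$\ell=\sigma\epsilon^b/4,\qquad r=K_0\epsilon^{\bar\mu-1}.$$
These values are admissible for small $\epsilon$, because $b<\bar\mu-1\le1$. Take $F$ and $u_k$ from Lemmas 4.2 and 4.3 with parameters $d$, $N$ and $\sigma/2$. Define
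$$\hat f(u,z,y)=4\omega F(u)+Q(z,y)-Q(w_+),\qquad\hat x_k=(u_k,(-1)^k\ell,0).$$

We have $\omega\le C\epsilon^{\bar\mu}$ with an absolute constant. The Hessian of $4\omega F$ is thus bounded by $C\omega N^2\le C$, and it is $\nu$-Hölder with constant $C\omega N^{2+\nu}\le C$. The Hölder constant of $\nabla^2Q$ is at most $C\epsilon^{1-b-\nu(\bar\mu-1)}\le C$. This proves (a).

Newton steps of a separable sum are computed separately in each block. So $\hat x_k\to\hat x_{k+1}$ is a Newton step, with predicted decrease $4\omega\cdot\frac34+\omega=4\omega$. The actual decrease is also $4\omega$. The length of the step is at most $\frac\sigma2N^{-1+1/d}+2\ell\le\sigma\epsilon^b$. Together with Lemma 4.4(b), this proves (b).

If $\bar\mu=2$, then $N\le2/\epsilon$, so $4\omega N\le K_1\epsilon$ for an absolute constant $K_1$. Part (c) follows from $\hat f(\hat x_k)=-4\omega k$, the bound $\|\nabla F\|\le CN$ and Lemma 4.4(a). □

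We can now prove the main result.

**Theorem 4.6.** *Fix $\nu\in[0,1]$ and the parameters of Algorithm 2.1, and let $\theta$ be given by (2). There are a dimension $n$ and positive constants $L,M,R,c,\epsilon_0$, depending only on these data, with the following property. For each $\epsilon\in(0,\epsilon_0)$, there are $f:\mathbb R^n\to\mathbb R$ and $x_0$ satisfying Assumptions 2.1 and 2.2 for which every run of Algorithm 2.1 has*
$$k_\epsilon\ge c\,\epsilon^{-\theta}.$$
*For $\beta=0$ one can take $n=11$ and $c=1$.*

*Proof.* We distinguish three cases.

**a) $\delta_{\max}<\infty$ and $\beta\ge1/(1+\nu)$.** Take $f(x)=4\epsilon\sqrt{1+x^2}$ on $\mathbb R$ and $x_0=2$. The assumptions hold uniformly in $\epsilon$, and the level set is $[-2,2]$. On $[1,2]$ we have $\epsilon<f'\le4\epsilon$, so steps taken there have length at most $\delta_{\max}(4\epsilon)^\beta$. Hence $k_\epsilon\ge(4\epsilon)^{-\beta}/\delta_{\max}$.

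In the other two cases we first construct the run, and enforce Assumption 2.2 at the end.

**b) Either $\beta=0$, or $\delta_{\max}<\infty$ and $\beta<1/(1+\nu)$.** Here $\theta=\mu/(2+\nu)$, and (12) holds with $b=\beta$ and $\bar\mu=\mu$. Apply Lemma 4.5 with $\sigma=\min\{1,\delta_0\}$, and take $f=\hat f$ and $x_0=\hat x_0$.

Suppose that $k<N$, $x_k=\hat x_k$ and $\delta_k\ge\delta_0$. Then $\Delta_k\ge\sigma\epsilon^\beta$, so the Newton step is taken and $\rho_k=1$. Thus $x_{k+1}=\hat x_{k+1}$ and $\delta_{k+1}\ge\delta_k$. By induction, $k_\epsilon\ge N\ge\epsilon^{-\theta}$. For $\beta=0$ we have $d=1$, so $n=11$.

**c) $\delta_{\max}=\infty$ and $\beta>0$.** We add a variable $\zeta$ along which the radius first grows to a constant size. Set $K_2=K_1+2$ and $\Lambda=(K_2+3)/(1-\eta_2)$. Apply Lemma 4.5 with $b=0$, $\bar\mu=2$ and $\sigma=1/\Lambda$. Fix a smooth convex function $\chi$ with $\chi(t)=t_+$ for $|t|\ge1$. On $\mathbb R^{12}$, define
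$$f_1(x,\zeta)=\hat f(x)+\epsilon\big(\sqrt{1+\zeta^2}-1\big),\qquad f_2(x,\zeta)=\tfrac12y^2+\epsilon(\Lambda\zeta-K_2),$$
$$W=f_2-f_1,\qquad f=f_1+\epsilon\chi(W/\epsilon).$$

Since $0\le\chi'\le1$, $f$ is a convex, coordinatewise nondecreasing function of $(f_1,f_2)$. Hence $f$ is convex. Its Hessian is
$$\nabla^2f=\nabla^2f_1+\chi'(W/\epsilon)\nabla^2W+\chi''(W/\epsilon)\nabla W\nabla W^\top/\epsilon.$$
By Lemma 4.5, $\|\nabla W\|\le C\epsilon$, and $\nabla^2f_1$ and $\nabla^2W$ are bounded and $\nu$-Hölder uniformly in $\epsilon$. It follows that $\chi'(W/\epsilon)$, $\chi''(W/\epsilon)$ and $\nabla W\nabla W^\top/\epsilon$ are bounded and Lipschitz uniformly in $\epsilon$. So Assumption 2.1 holds with constants independent of $\epsilon$.

At $(\hat x_0,\zeta)$ with $\zeta\ge1$, we have $W\ge\epsilon((\Lambda-1)\zeta-K_2)\ge2\epsilon$, so $f=f_2$ nearby. At $(\hat x_k,0)$, we have $W\le\epsilon(K_1-K_2)=-2\epsilon$, so $f=f_1$ nearby.

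Let $j$ be the smallest positive integer with $\delta_0\gamma_3^{j-1}(\Lambda\epsilon)^\beta\ge1$, and set
$$\zeta_k=\sum_{i=k}^{j-1}\delta_0\gamma_3^i(\Lambda\epsilon)^\beta.$$
Then $\zeta_j=0$ and, for small $\epsilon$, $1\le\zeta_k\le\gamma_3^2/(\gamma_3-1)$ for $k<j$. Start the algorithm at $(\hat x_0,\zeta_0)$.

For $k<j$, the model at $(\hat x_0,\zeta_k)$ is a constant plus $\Lambda\epsilon s_\zeta+s_y^2/2$. Its unique minimizer in the trust region decreases $\zeta$ by $\Delta_k$. By induction, $\delta_k=\delta_0\gamma_3^k$ and the next iterate is $(\hat x_0,\zeta_{k+1})$, because
$$\rho_k=1\quad(k<j-1),\qquad\rho_{j-1}=1-\frac{K_2}{\Lambda\zeta_{j-1}}\ge\eta_2.$$
At iteration $j$ we have $\delta_j\epsilon^\beta\ge\Lambda^{-\beta}\ge\sigma$. The induction of case b) now shows that the algorithm follows the points $(\hat x_k,0)$. Hence $k_\epsilon\ge N\ge\epsilon^{-2/(2+\nu)}$.

**The level set in cases b) and c).** All the iterates used above lie in a ball $\|x\|\le R_0$, with $R_0$ independent of $\epsilon$. Moreover $\|\nabla f(x_0)\|\le C$. Let $\Psi$ be the convolution of $(\|x\|-R_0-2)_+^2$ with the standard mollifier of radius one. It is convex, has bounded second and third derivatives, and vanishes for $\|x\|\le R_0+1$.

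Replacing $f$ by $f+\Psi$ therefore preserves these iterates and Assumption 2.1. By convexity and Jensen's inequality,
$$(f+\Psi)(x)\ge f(x_0)-C\|x-x_0\|+(\|x\|-R_0-2)_+^2.$$
The initial level set thus lies in a ball of radius independent of $\epsilon$, which gives Assumption 2.2. □

**Remark 2.** The example for $\beta=0$ uses only full Newton steps, with positive definite Hessians and $\rho_k=1$. The lower bound $\epsilon^{-2/(2+\nu)}$ therefore also holds for dogleg steps, and for any rule that accepts such steps without reducing the radius. It holds as well for Newton's method with Armijo backtracking from the unit step, when the Armijo constant is at most $1/2$.

Theorems 3.3 and 4.6 together give the following statement.

**Corollary 4.7.** *Fix $\nu$, the parameters of Algorithm 2.1, and sufficiently large $L,M,R$. Let $\mathcal K(\epsilon)$ be the supremum of $k_\epsilon$ over all runs on problems, in any dimension, that satisfy Assumptions 2.1 and 2.2. Then*
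$$\lim_{\epsilon\to0}\frac{\log\mathcal K(\epsilon)}{\log(1/\epsilon)}=\theta.$$
*If $\beta=0$, then $\mathcal K(\epsilon)=\Theta(\epsilon^{-2/(2+\nu)})$.*

For particular methods, with exact Hessians and exact steps, this has the following consequences.

- **The classical trust-region method** [4] has $\beta=0$. Its WCC is $\Theta(\epsilon^{-1})$ for $\nu=0$, so the order of the bound in [5] cannot be improved under a Lipschitz gradient alone. For $\nu=1$ its WCC is $\Theta(\epsilon^{-2/3})$. This is strictly worse than the $\mathcal O(\epsilon^{-1/2})$ of cubic regularization [7], although both methods have the bound $\mathcal O(\epsilon^{-1/2})$ for the function gap.
- **The nonlinear trust-region method** [13] with $\alpha=\beta=1/2$ has, for $\nu=1$, exponent $1/2$ if $\delta_k$ is capped and $2/3$ if it is not. For general $\nu$, the choice $\beta=1/(1+\nu)$ with a cap attains the exponent $1/(1+\nu)$ of [7]. By (8), no choice of parameters does better.
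- **A radius proportional to the gradient norm** has $\beta=1$. The cap then has the opposite effect: for $\nu=1$ the exponent is $1$ with a cap and $2/3$ without one.

## 5. Conclusions

We have determined the WCC exponent of Algorithm 2.1 for making the gradient small on convex functions with a bounded level set and a bounded, Hölder continuous Hessian. For the classical radius the bounds match up to a constant. In particular, convexity narrows the gap between the classical trust-region method and cubic regularization but does not close it. A suitable nonlinear radius with a capped parameter closes it up to logarithmic factors, with no change to the quadratic model or to the ratio test.

We have not determined whether a logarithmic factor is necessary when $\beta>0$, nor the smallest dimension in which the lower bounds hold.

## References

[1] N. Agarwal and E. Hazan. Lower bounds for higher-order convex optimization. In *Proceedings of the 31st Conference on Learning Theory*, 2018.

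[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint. An example of slow convergence for Newton's method on a function with globally Lipschitz continuous Hessian. Technical Report RAL-TR-2013-004, 2013.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180, 2017.

[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods.* SIAM, Philadelphia, 2000.

[5] R. Garmanjani. A note on the worst-case complexity of nonlinear stepsize control methods for convex smooth unconstrained optimization. Manuscript dated May 6, 2020.

[6] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13:203–210, 1963.

[7] G. N. Grapiglia and Y. Nesterov. Tensor methods for finding approximate stationary points of convex functions. arXiv:1907.07053, 2019.

[8] G. N. Grapiglia, J. Yuan, and Y. Yuan. On the worst-case complexity of nonlinear stepsize control algorithms for convex unconstrained optimization. *Optim. Methods Softw.*, 31:591–604, 2016.

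[9] Y. Jiang, C. He, C. Zhang, D. Ge, B. Jiang, and Y. Ye. Beyond nonconvexity: A universal trust-region method with new analyses. arXiv:2311.11489, 2023.

[10] Y. Jiang, N. Marumo, B. Jiang, and A. Takeda. The price of adaptivity for trust region methods in nonconvex optimization. arXiv:2612.08428, 2026.

[11] Y. Nesterov. How to make the gradients small. *Optima*, 88:10–11, 2012.

[12] C. Sirotenko. On the universality of simple trust-region algorithms. arXiv:2607.19647, 2026.

[13] Ph. L. Toint. Nonlinear stepsize control, trust regions and regularizations for unconstrained optimization. *Optim. Methods Softw.*, 28:82–95, 2013.

[14] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1:514–517, 1935.
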